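# A short proof of the iteration bound for the build-up barrier method for LP

Claude

*Autonomous unpublished manuscript*

The build-up algorithm of den Hertog, Roos and Terlaky is a long-step logarithmic barrier method that adds a constraint when a trial point gives it a slack below $2^{-t}$. They showed that it reaches accuracy $2^{-2L}$ in $O(q^*(t+L+\ln q^*\mu_0))$ Newton iterations. Here $q^*$ is the final number of constraints in use, $L$ the input length and $\mu_0$ the initial barrier parameter. We give a short, self-contained proof in the same setting: integer data, a bounded optimal set, a fixed reduction factor, and an approximately centered interior starting point at which the omitted constraints have slack at least $2^{-t}$. The proof compares every iterate with the point that the algorithm finally returns. It uses neither the central path nor the quadratic convergence of Newton's method.

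*linear programming; logarithmic barrier method; constraint generation; iteration bound; amortized analysis*

## 1. Introduction

In the interior point methods that descend from Karmarkar's algorithm [8], each iteration forms and solves a linear system to which every constraint contributes. When most constraints are irrelevant at the optimum, it is attractive to begin with a few and to bring in others on demand. Early schemes of this kind are due to Dantzig and Ye [2] for affine scaling, and to Tone [13] and Ye [14] for potential reduction.

Den Hertog, Roos and Terlaky [4] gave such a scheme for the long-step logarithmic barrier method. Their main result [4, Theorem 2] is an iteration bound in which the total number of constraints is replaced by the number actually used. The approach was extended to the deletion of constraints in [5] and to convex programming in [3]. Mitchell [9] surveys related cutting plane methods, and Engau and Anjos [7] study a primal-dual method that adds inequalities selectively.

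The only proof of this bound known to us is the one that originates in [4]. It measures progress against the exact center of the current subproblem, which moves whenever the barrier parameter or the constraint set changes. To control this, [4] recalls five lemmas and a theorem from [6], [10] and [11]. They include quadratic convergence near the central path, a comparison of the barrier values at approximate and exact centers, and the effect of a parameter update on that comparison. A telescoping argument over the iterates and the centers of the intermediate subproblems then accounts for the added constraints.

In this note progress is measured against a point that never moves, namely the output of the algorithm. This point is interior for all the subproblems, so a single potential serves for the whole run, and its final value is zero. Everything we need about Newton's method follows in a few lines from one identity. The only outside estimate is Cramer's bound on the size of a vertex.

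Several ingredients are old. The proximity measure and the primal estimate are those of Roos and Vial [10]. Lemma 1 is a crude form of the usual line search estimate [8], [11]. Lemma 2 is weak duality with the slack terms retained; duality is used in a similar way, at exact centers, in [1, Section 11.5]. Charging an added constraint the logarithm of a ratio of slacks comes from [4]. Comparison with a point chosen in hindsight is familiar from regret analysis. Our contribution is the observation that, with the output as that point, these elementary estimates prove the whole theorem.

Section 2 derives the two estimates. Section 3 states the algorithm and proves the bound. The Appendix, which the proof does not use, shows that a starting condition implicit in [4] cannot be dropped.

As to notation, $e$ is the all-one vector and $\|\cdot\|$ the Euclidean norm. The diagonal matrix with diagonal $s$ is $S$, and a subscript $Q$ selects the coordinates or columns indexed by $Q$.

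## 2. Properties of the Newton direction

Let $A$ be an $m\times n$ matrix with columns $a_i$, and consider

$$\text{(D)}\qquad z^*=\max\{b^Ty:\ a_i^Ty\le c_i,\ i=1,\dots,n\}.$$

As in [4], the data are integers of total binary length $L$, the feasible region has an interior point, and the optimal set is non-empty and bounded. The feasible region may be unbounded. The slack vector of $y$ is $s=c-A^Ty$, and likewise $s'$, $s^0$, $\hat s$ belong to $y'$, $y^0$, $\hat y$.

By Cramer's rule, the vertices of a polyhedron with integer data of length $O(L)$ have coordinates of absolute value at most $2^{O(L)}$ [12, Chapter 10]. In particular $|z^*|\le 2^{O(L)}$. So the polyhedron $\{y: A^Ty\le c,\ b^Ty\ge\lfloor z^*\rfloor-1\}$ also has data of length $O(L)$. It is bounded, because it has the same recession cone as the optimal set. Hence there is an $M=2^{O(L)}$ such that

$$s_i\le M\ \text{ for all } i,\quad\text{whenever } y \text{ is feasible and } b^Ty\ge z^*-1. \tag{1}$$

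Let $Q$ be a set of $q$ indices such that $A_Q$ has rank $m$. Call $y$ *$Q$-interior* if $s_Q>0$. For such $y$ and $\mu>0$, the barrier function and its Newton direction are

$$f_Q(y,\mu)=\frac{b^Ty}{\mu}+\sum_{i\in Q}\ln s_i,\qquad 
p=(A_QS_Q^{-2}A_Q^T)^{-1}\Big(\frac b\mu-A_QS_Q^{-1}e\Big).$$

Put

$$v=S_Q^{-1}A_Q^Tp,\qquad \delta_Q(y,\mu)=\|v\|,\qquad x=\mu S_Q^{-1}(e+v).$$

The definition of $p$ says exactly that $A_Qx=b$. These are the measure $\delta_Q$ and the estimate $x(y,\mu)$ of [4]. Indeed, $x$ minimizes $\|S_Qx/\mu-e\|$ subject to $A_Qx=b$, because $v$ is orthogonal to $S_Qh$ whenever $A_Qh=0$.

Multiplying $b=A_Qx$ by $(y'-y)/\mu$ and using $a_i^T(y'-y)=s_i-s_i'$, we obtain, for every $y'$,

$$\frac{b^T(y'-y)}{\mu}=\sum_{i\in Q}(1+v_i)\Big(1-\frac{s_i'}{s_i}\Big). \tag{2}$$

The two lemmas apply this identity to the two possible outcomes of the proximity test.

**Lemma 1.** *If $\delta:=\delta_Q(y,\mu)>\frac12$ and $\alpha=1/(4\delta)$, then $y'=y+\alpha p$ is $Q$-interior and*

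$$f_Q(y',\mu)-f_Q(y,\mu)\ge\tfrac1{16}.$$

**Proof.** We have $s_i'/s_i=1-\alpha v_i$ and $|\alpha v_i|\le\frac14$, so $s_Q'>0$. By (2) and the inequality $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac14$, the increase in $f_Q$ is

$$\sum_{i\in Q}\big[(1+v_i)\alpha v_i+\ln(1-\alpha v_i)\big]\ \ge\ \alpha\delta^2-\alpha^2\delta^2=\frac\delta4-\frac1{16}\ \ge\ \frac1{16}.\qquad\square$$

**Lemma 2.** *If $\delta_Q(y,\mu)\le\frac12$, then every $y'$ with $s'_Q\ge0$ satisfies*

$$\frac{b^T(y'-y)}{\mu}+\frac12\sum_{i\in Q}\frac{s_i'}{s_i}\ \le\ \frac{s_Q^Tx}{\mu}\ \le\ \frac32\,q.$$

**Proof.** We have $s_Q^Tx/\mu=\sum_{i\in Q}(1+v_i)$ and $\frac12\le1+v_i\le\frac32$. The lower bound, inserted in (2), gives the first inequality. The upper bound gives the second. $\square$

## 3. The build-up algorithm and its complexity

The algorithm of [4] takes parameters $\mu_0>0$, $0<\theta<1$ and $t$, an index set $Q_0$, and an interior point $y^0$ of (D), with

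$$\operatorname{rank}A_{Q_0}=m,\qquad \delta_{Q_0}(y^0,\mu_0)\le\tfrac12,\qquad s_i^0\ge2^{-t}\ \text{ for } i\notin Q_0. \tag{3}$$

Only the second condition appears in the input list of [4], but all three are used there. The first is needed to define $p$, and the third enters the last step of the proof of [4, Lemma 6]. Write $\varepsilon=2^{-2L}$.

**Build-Up Algorithm.** Start with $(y,\mu,Q)=(y^0,\mu_0,Q_0)$.

1. If $s_Q^Tx\le\varepsilon$, return $y$. Otherwise replace $\mu$ by $(1-\theta)\mu$ (a *reduction*).
2. While $\delta_Q(y,\mu)>\frac12$, perform the following Newton iteration.
   - Let $y'$ maximize $f_Q(\cdot,\mu)$ over the $Q$-interior points $y+\alpha p$ with $\alpha>0$, and let $J=\{i\notin Q: s_i'<2^{-t}\}$.
   - If $J$ is empty, replace $y$ by $y'$ (a *move*).
   - Otherwise keep $y$ and replace $Q$ by $Q\cup J$ (an *addition*).
3. Go to 1.

By induction, $y$ is always an interior point of (D) with $s_i\ge2^{-t}$ for $i\notin Q$. Moreover $\delta_Q(y,\mu)\le\frac12$ whenever Step 1 is entered, so Lemma 2 applies there.

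**Lemma 3.** *Every line search has a maximizer, and the algorithm stops.*

**Proof.** Since $A_{Q_0}^T$ is injective, the sum $\sum_{i\in Q_0}|s_i'|/s_i^0$ grows at least linearly in $\|y'\|$. Lemma 2 at the starting point therefore gives constants $C$ and $\gamma>0$ with $b^Ty'\le C-\gamma\|y'\|$ for all $Q_0$-interior $y'$. This outweighs the logarithms. So, for any $Q\supseteq Q_0$ and $\mu>0$, the function $f_Q(\cdot,\mu)$ tends to $-\infty$ at infinity as well as at the boundary of its domain. Hence it is bounded above, and the line search maxima are attained.

There are at most $n$ additions. There are finitely many reductions, since by Lemma 2 each requires $\varepsilon<\frac32n\mu$. While $Q$ and $\mu$ stay fixed, Lemma 1 allows only finitely many moves. $\square$

We can now prove [4, Theorem 2]. In the $O$-expression, a negative value of $t$ or of $\ln q^*\mu_0$ is to be read as zero. The explicit bound (4) needs no such convention.

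**Theorem 1.** *Started as in (3), the Build-Up Algorithm returns a feasible point $\hat y$ of* (D) *with $z^*-b^T\hat y\le2^{-2L}$. Let $q^*$ be the final size of $Q$ and $r\le q^*$ the number of constraints added. Unless the algorithm stops at once, the number of Newton iterations is at most*

$$\frac{24\,q^*}{1-\theta}\,\ln\frac{5q^*\mu_0}{\varepsilon}+r\big(1+16\ln(2^tM)\big). \tag{4}$$

*In particular, for fixed $\theta$ it is $O(q^*(t+L+\ln q^*\mu_0))$.*

**Proof.** Apply Lemma 2 at termination, with $y'$ optimal for (D). This gives $z^*-b^T\hat y\le\varepsilon$. By (1), $0<\hat s_i\le M$ for all $i$.

Now keep $\hat y$ fixed, go through the run from the beginning, and follow the quantity

$$\Phi=f_Q(\hat y,\mu)-f_Q(y,\mu)=\frac{b^T(\hat y-y)}{\mu}+\sum_{i\in Q}\ln\frac{\hat s_i}{s_i}.$$

At the start $\Phi\le\frac32q^*$, by Lemma 2 with $y'=\hat y$ and the inequality $\ln u\le u/2$. At the end $\Phi=0$. In between it changes in three ways.

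- A move lowers $\Phi$ by at least $\frac1{16}$, by Lemma 1.
- Adding constraint $i$ changes $\Phi$ by $\ln(\hat s_i/s_i)\le\ln(2^tM)$.
- A reduction changes $\Phi$ by $\frac{\theta}{1-\theta}\,b^T(\hat y-y)/\mu\le\frac{\theta}{1-\theta}\cdot\frac32q^*$, by Lemma 2. Here $\mu$ is the value before the reduction.

Hence, if there are $N$ moves and $K\ge1$ reductions,

$$\frac N{16}\ \le\ \frac32q^*\Big(1+\frac{\theta K}{1-\theta}\Big)+r\ln(2^tM)
=\frac32q^*\,\frac{1+\theta(K-1)}{1-\theta}+r\ln(2^tM).$$

The stopping test failed just before the last reduction, so by Lemma 2

$$\varepsilon<\tfrac32q^*\mu_0(1-\theta)^{K-1}\le\tfrac32q^*\mu_0\exp(-\theta(K-1)).$$

As $\frac32\exp(1)<5$, it follows that $1+\theta(K-1)\le\ln(5q^*\mu_0/\varepsilon)$. Every Newton iteration is a move or one of at most $r$ additions, which proves (4). Finally, $\ln M$ and $\ln(1/\varepsilon)$ are $O(L)$. $\square$

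The proof is unchanged if an addition brings in only a non-empty part of $J$, as [4] also permits. The constant in the $O$-bound is uniform over $0<\theta\le\frac12$.

The same count also bounds the work between two consecutive visits to Step 1. Let $q=|Q|$ at the first visit, let $r$ constraints be added in between, and take for $\hat y$ the iterate at the second visit. Then $K=1$, and there are at most

$$\frac{24\,q}{1-\theta}+r\big(1+16\ln(2^t\max_i\hat s_i)\big)$$

Newton iterations. For fixed $\theta$ this is the bound $O(q+r(t+L))$ of [4, Lemma 6], provided the slacks $\hat s_i$ are at most $2^{O(L)}$. The argument for (1) shows that they are if the feasible region is bounded. It also does so if $\mu\le2^{O(L)}$, since $z^*-b^T\hat y\le\frac32n\mu$. Theorem 1 needs neither restriction, because it bounds slacks only at the output.

## Appendix: The condition on the starting point

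If the last condition in (3) is omitted, the proof of Theorem 1 still gives (4), with $2^t$ replaced by the largest of $2^t$ and the numbers $1/s_i^0$, $i\notin Q_0$. So the $O$-bound persists as long as these slacks are at least $2^{-O(t+L)}$. We show that for unrestricted starting points there is no bound in terms of $q^*$, $t$, $L$ and $\mu_0$ alone.

Maximize $-y_1$ subject to the four constraints $-1\le y_1,y_2\le1$, which form $Q_0$, and the fifth constraint $y_1\ge0$. Take $t=1$, $\theta=\frac12$, $\mu_0=2$ and $y^0=(\eta,\frac1{10})$ with $\eta>0$ small. With $g(u)=\ln(1-u^2)$ we have $f_{Q_0}=-y_1/\mu+g(y_1)+g(y_2)$, and

$$\delta_{Q_0}(y^0,\mu)^2\to\frac1{2\mu^2}+\frac2{101}\qquad(\eta\to0).$$

The limit is below $\frac14$ for $\mu=2$ and above $\frac14$ for $\mu=1$. Thus the first two conditions in (3) hold, and the first reduction is followed by a Newton iteration. Its direction decreases $y_1$, so the fifth constraint is added. All later Newton iterations are moves.

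Newton steps with exact line search, and the value of $\delta$, are invariant under scaling of the variables. In the variables $w=y_1/\eta$ and $u=y_2$, the current point is $(1,\frac1{10})$ and the barrier function is, up to a constant,

$$F_\eta(w,u)=\ln w+g(u)-\eta w+g(\eta w).$$

Consider first $F_0$ on the domain $w>0$, $|u|<1$. Here $\delta\ge1$ everywhere, because of the term $\ln w$. If $u\ne0$, the Newton direction is $(w,d)$ with $d=-g'(u)/g''(u)\ne0$. The line search then has a unique maximizer $\alpha>0$, determined by

$$\frac1{1+\alpha}+d\,g'(u+\alpha d)=0.$$

Since $g'(0)=0$, the new value of $u$ is again non-zero. So the iteration for $F_0$ continues forever with $\delta\ge1$.

The second derivative along each search line is negative. By the implicit function theorem and concavity, each of these steps therefore depends continuously on $(w,u,\eta)$ near $\eta=0$. Consequently, for any $N$, the first $N$ iterates for $F_\eta$ have $\delta>\frac12$ once $\eta$ is small enough. The number of Newton iterations is thus unbounded as $\eta\to0$, although $q^*=5$, $t$, $L$ and $\mu_0$ are fixed.
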